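# Gaussian rates for heavy-tailed random matrices in an arbitrary metric, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators with Gaussian-type guarantees are usually designed for one parameter and one norm at a time. We prove a single result for all functions of the mean of a random matrix, all structural constraints and all separable metrics. Suppose that $n$ Gaussian observations with covariance $\Sigma$ determine the parameter within error $r$ with probability $1-e^{-t}$, where $3\le t\le n$. Then $O(n\log n)$ observations from any law with covariance at most $\Sigma$ determine it within error $O(r\log n)$ with the same probability, even if $t$ of them are corrupted. The bound $\Sigma$ must be known. In addition, either $n$ is at least the number of entries plus $t$, or the mean lies in a known Mahalanobis ball of radius one. For Hilbert metrics both logarithms disappear.

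The proof rests on a theorem valid in every i.i.d. model. If the parameter space is covered by $M$ balls of radius $r$, and any two $r$-separated subsets can be tested with $n$ observations, then $O(n\log\log M)$ observations give error $O(r\log\log M)$. Our estimators are not claimed to be computationally efficient.

*Keywords:* random matrix, heavy tails, minimax estimation, composite hypotheses, matrix completion.

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent copies of a random matrix $Y$ with square-integrable entries and mean $\mu$. Suppose that $\mu$ belongs to a set $\Theta$, for instance a set of low-rank or banded matrices. We wish to estimate a parameter $\phi(\mu)$ in a metric $\rho$. The parameter may be $\mu$ itself, its inverse, its spectrum or a singular subspace.

For Gaussian $Y$, the sample reduces to a single noisy copy of $\mu$, and a large theory is available. We ask how much of this theory survives when only the covariance of $Y$ is controlled. Under the condition on the location of $\mu$ stated in the abstract, every Gaussian rate survives, up to one logarithm in the error and one in the sample size.

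A robust estimate of $\mu$ cannot simply be inserted into the Gaussian procedure. That procedure may use the exact law of the noise, for example to subtract a bias, and it may succeed when $\mu$ itself cannot be estimated. We therefore transfer only *tests* from the Gaussian model. The main step is to show that tests between composite hypotheses suffice for estimation in every metric, at a cost that is only logarithmic in the metric entropy.

### 1.1. Overview of previous work

Minsker [15] extended Catoni's estimator [7] to matrices. He obtained operator-norm error of order $\sigma\sqrt{(t+\log d)/n}$ with $\sigma^2=\|\mathbb EY^2\|$, and applied it to covariance estimation and matrix completion. His motivation was Tukey's question of what remains of normal theory when the normal model fails. We take up the same question.

For an unconstrained mean, Lugosi and Mendelson treated the Euclidean norm [13] and general norms [14]. Bartl and Mendelson [3] reached the Gaussian width by chaining, given the $L_2$ geometry and an $L_4$–$L_2$ equivalence. In their settings these results are sharper than ours. Peng, Prasadan and Neykov [17] found the Euclidean minimax rate over star-shaped sets. Aden-Ali et al. [1] showed that Gaussian rates can fail in very high dimension.

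Estimators built from tests go back to Le Cam [12] and Birgé [5]. Their method compares balls in pairs and multiplies the sample size by an entropy term. For real parameters, Donoho and Liu [8] related estimation to tests between composite hypotheses. We are not aware of an earlier result of this kind for general metrics that costs only the logarithm of the entropy.

Several ideas in the proof come from computer science. They are Fourier decoding [4], isolation by random sampling [19], the distinction between dense and sparse balls [9, 18], and selection by imprecise comparisons [2]. The comparison of tests in Section 3.4 is a form of the classical correspondence between Gaussian and Poisson chaos [10]; see [11] for a related statistical comparison. We claim no novelty for that step.

### 1.2. Organization of the paper

Section 2 fixes notation and recalls standard facts. Section 3 states and proves the main theorems. Section 4 gives examples. Section 5 removes the logarithms for Hilbert metrics.

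## 2. Preliminaries

### 2.1. Definitions and notation

Observations lie in a real linear space $\mathbb V$ of matrices, of dimension $D$, with the Frobenius inner product. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$.

We fix a positive definite operator $\Sigma$ on $\mathbb V$. We write $G\sim N(0,\Sigma)$ and $\|A\|_\Sigma=\|\Sigma^{-1/2}A\|_{\rm F}$. For $\Theta\subseteq\mathbb V$, the class $\mathcal P(\Theta,\Sigma)$ consists of all laws with
$$\mathbb EY\in\Theta,\qquad \operatorname{Var}\langle Y,A\rangle\le\langle\Sigma A,A\rangle\quad\text{for all }A\in\mathbb V .$$

In a metric space $(\mathbb A,\rho)$, $B(a,r)$ is the closed ball of radius $r$ about $a$. Sets $A,A'$ are *$r$-separated* if $\rho(a,a')>r$ for all $a\in A$ and $a'\in A'$. A test has *error $\delta$* if both error probabilities are at most $\delta$, uniformly over the two hypotheses. Tests and estimators may be randomized. The letter $C$ denotes absolute constants.

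### 2.2. Standard tools

**Fact 2.1.** For odd $L$, the majority vote of $L$ independent tests with error $\delta$ has error $(4\delta)^{L/2}$.

**Fact 2.2** [16]. If each of $L$ independent estimators is within $r$ of the target with probability at least $1-\delta$, one can select one that is within $3r$ with probability at least $1-(4\delta)^{L/2}$.

**Fact 2.3** [13]. Let $u\ge1$ and $N\ge Cu$. Some estimator based on $N$ observations satisfies $\|\hat\mu-\mathbb EY\|_\Sigma\le C\sqrt{(D+u)/N}$ with probability at least $1-e^{-u}$, for every law in $\mathcal P(\mathbb V,\Sigma)$.

**Fact 2.4.** In a round-robin tournament without ties, let $w$ have the most wins. Every other player is beaten by $w$ or by a player whom $w$ beats. Indeed, a player for whom this fails would have more wins than $w$.

## 3. Main results

Let $\phi:\Theta\to\mathbb A$, where $(\mathbb A,\rho)$ is a separable metric space. Fix $r>0$, an integer $n$, and $t$ with $3\le t\le n$.

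**Assumption 1.** Some estimator $T$ satisfies
$$\Pr\Big(\rho\big(T(\mu+G/\sqrt n),\phi(\mu)\big)>r\Big)\le e^{-t}\quad\text{for all }\mu\in\Theta .$$

**Assumption 2.** At least one of the following holds:

(a) for some $\mu_0$, we have $\|\mu-\mu_0\|_\Sigma\le1$ for all $\mu\in\Theta$;

(b) $n\ge D+t$.

Condition (a) places no restriction on the dimension. It holds with $\mu_0=0$ whenever $\Sigma$ bounds the uncentered second moment of $Y$.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, let $\lambda\ge2$, and set
$$k=\log\Big(e+\frac{\min(n,D)}t\Big).$$
There is an estimator $\widehat T$, based on at most $C\lambda kn$ observations, such that for every law in $\mathcal P(\Theta,\Sigma)$,
$$\Pr\Big(\rho\big(\widehat T,\phi(\mathbb EY)\big)>C\Big(1+\frac k{\log\lambda}\Big)r\Big)\le e^{-t}.$$
This remains true if an adversary inspects the sample and replaces at most $t$ observations.

Let $\mathcal R_n$ be the minimax error over $\mathcal P(\Theta,\Sigma)$ at confidence $1-e^{-t}$. Let $\mathcal R_n^G$ be the same quantity for the laws $N(\mu,\Sigma)$, $\mu\in\Theta$. Under Assumption 2, the choice $\lambda=2$ gives
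$$\mathcal R^G_n\le\mathcal R_n,\qquad \mathcal R_{\lceil Ckn\rceil}\le Ck\,\mathcal R_n^G .$$

Theorem 3.1 follows from a result that involves neither matrices nor moments.

**Theorem 3.2.** Let $\mathcal P$ be any family of laws, and let $\phi$ map $\mathcal P$ into a metric space $\mathbb A$. Let $r>0$ and $t\ge2$. Assume that:

1. for all $r$-separated $A,A'\subseteq\mathbb A$, there is a test of $\phi(P)\in A$ against $\phi(P)\in A'$ with $n$ observations and error $e^{-t}$;
2. some countably supported probability measure $q_0$ on $\mathbb A$ satisfies $q_0(B(\phi(P),r))\ge e^{-H}$ for all $P\in\mathcal P$.

Put $k=\log(e+H/t)$. For every $\lambda\ge2$ there is an estimator, based on at most $C\lambda kn$ observations, such that
$$\sup_{P\in\mathcal P}\Pr\Big(\rho(\widehat T,\phi(P))>\Big(3+\frac{2k}{\log\lambda}\Big)r\Big)\le e^{-t}.$$

**Remark 1.** If $M$ balls of radius $r$ cover $\phi(\mathcal P)$, then condition 2 holds with $H=\log M$. Comparing their centers in pairs multiplies the sample size by order $1+H/t$. With $\lambda=2$, Theorem 3.2 multiplies both the sample size and the error by order $\log(e+H/t)$. With $\lambda=2e^{\varepsilon k}$, the error is at most $(3+2/\varepsilon)r$ and the sample size grows by order $k(e+H/t)^\varepsilon$.

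**Remark 2.** Conversely, an estimator with error below $r/2$ yields all the tests in condition 1. Lower bounds obtained from two composite hypotheses therefore determine the minimax error, up to the factors $k$, in every i.i.d. model with a totally bounded parameter space.

**Remark 3.** We do not know whether the logarithms in either theorem are necessary. Assumption 2 cannot be dropped: for fixed sample size, the minimax entrywise error of an unconstrained mean grows as a power of $D$ [1, Theorem 1.3]. Section 3.6 shows that Theorem 3.1 fails for general loss functions.

In Sections 3.1–3.3 we assume the hypotheses of Theorem 3.2 and set $\delta=e^{-2t}/32$. Since $(4e^{-t})^{L/2}\le e^{-Lt/7}$, Fact 2.1 provides tests with error $\delta$ from $Cn$ observations. We call a sample of this size a *batch*.

### 3.1. From two hypotheses to many

The error probability in the next lemma does not depend on the number of hypotheses.

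**Lemma 3.1.** Let $A_1,\ldots,A_N$ be pairwise $r$-separated. From one batch one can compute an index that equals $i$ with probability at least $1-4\delta$ whenever $\phi(P)\in A_i$.

*Proof.* For $\epsilon\in\{-1,1\}^N$, the sets $\bigcup_{\epsilon_i=1}A_i$ and $\bigcup_{\epsilon_i=-1}A_i$ are $r$-separated. Let $\chi_\epsilon$ be the probability, given the batch, that the corresponding test selects the first set. Put
$$f_\epsilon=2\chi_\epsilon-1,\qquad c_i=2^{-N}\sum_\epsilon\epsilon_if_\epsilon .$$
Bessel's inequality gives $\sum_ic_i^2\le2^{-N}\sum_\epsilon f_\epsilon^2\le1$. Output $i$ with probability $c_i^2$, and assign any remaining probability to index $1$.

If $\phi(P)\in A_i$, then $\mathbb E\,\epsilon_if_\epsilon\ge1-2\delta$ for every $\epsilon$. Hence $\mathbb Ec_i^2\ge(1-2\delta)^2\ge1-4\delta$. ∎

Given points $u_1,\ldots,u_N$, define the cells
$$A_i=\{a:\ \rho(a,u_i)+r<\rho(a,u_j)\text{ for all }j\ne i\}.\tag{3.1}$$
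They are pairwise $r$-separated. Indeed, for $a\in A_i$ and $a'\in A_j$ with $i\ne j$,
$$2r<[\rho(a,u_j)-\rho(a',u_j)]+[\rho(a',u_i)-\rho(a,u_i)]\le2\rho(a,a').$$
To *decode* the tuple $(u_1,\ldots,u_N)$ means to apply Lemma 3.1 to these cells and return the point with the selected index.

### 3.2. Moving mass toward the parameter

Let $q$ be a probability measure on the support of $q_0$. Given a batch, let $q'$ be the conditional law of the output of the following procedure:

- with probability $1/2$, return a point drawn from $q$;
- with probability $1/(2s(s+1))$, for $s=1,2,\ldots$, draw $2^s$ independent points from $q$ and decode them using the batch.

Only countably many tests are involved, so $q'$ is a measurable function of the batch. Note that $q'\ge q/2$.

Decoding increases the mass of a ball around $\phi(P)$ when the next larger ball is light. When that larger ball is heavy, we can pass to it instead. One potential function covers both cases.

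Fix $P$ and let $B_j=B(\phi(P),(j+1)r)$. For $q$ with $q(B_0)>0$, set
$$h_j(q)=t+\log_2\frac1{q(B_j)},\qquad\Psi(q)=\min_{j\ge0}\lambda^jh_j(q).$$
The minimum is attained because $h_j\ge t$. Let $j(q)$ be the smallest minimizer. Call $q$ *good* if $h_{j(q)}(q)\le64\lambda t$. These quantities are used only in the analysis.

**Lemma 3.2.** If $q$ is not good, then $\Psi(q')\le(1+\frac1{128\lambda})\Psi(q)$. Moreover, with probability at least $1-8\delta$,
$$\Psi(q')\le\Big(1-\frac1{4\lambda}\Big)\Psi(q).\tag{3.2}$$

*Proof.* Write $j=j(q)$ and $h=h_j(q)$, so that $h>64\lambda t\ge128\lambda$. The bound $q'\ge q/2$ gives $h_j(q')\le h+1$, which proves the first claim.

By minimality, $h_{j+1}(q)\ge h/\lambda$. Therefore
$$\log_2\frac1{q(B_{j+1})}\ge\frac h\lambda-t\ge\frac h{2\lambda}.$$
Put $s=\lfloor h/(2\lambda)\rfloor\ge64$ and $N=2^s$. Then $q(B_{j+1})\le1/N$.

Let $E$ be the set of $N$-tuples with one entry in $B_j$ and all other entries outside $B_{j+1}$. We have
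$$q^{\otimes N}(E)\ge Nq(B_j)(1-1/N)^{N-1}\ge Nq(B_j)/e .$$
For a tuple in $E$, the point $\phi(P)$ lies in the cell (3.1) of the entry that belongs to $B_j$.

Draw a tuple from $q^{\otimes N}(\cdot\mid E)$. Let $W$ be the probability, given the batch, that decoding misses this entry. Lemma 3.1 gives $\mathbb EW\le4\delta$, so $W\le1/2$ with probability at least $1-8\delta$. On that event,
$$q'(B_j)\ge\frac{2^s}{4e\,s(s+1)}\,q(B_j)\ge2^{(s+1)/2}q(B_j)\ge2^{h/(4\lambda)}q(B_j).$$
Thus $h_j(q')\le h-h/(4\lambda)$, which implies (3.2). ∎

### 3.3. Proof of Theorem 3.2

Set $K=\lceil9\lambda k\rceil\le10\lambda k$. Starting from $q_0$, apply the update to $K$ independent batches to obtain $q_1,\ldots,q_K$. Initially,
$$\Psi(q_0)\le t+H/\log2\le2te^k .$$

*Some $q_i$ is good.* Say that step $i$ fails if $q_{i-1}$ is not good and (3.2) is violated. Given the past, this has probability at most $8\delta$. Hence at least $K/2$ steps fail with probability at most
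$$2^K(8\delta)^{K/2}\le e^{-2t}.$$
Suppose that fewer steps fail. If none of $q_0,\ldots,q_{K-1}$ is good, Lemma 3.2 gives
$$\Psi(q_K)\le2te^k\exp\Big(-\frac K{8\lambda}+\frac K{256\lambda}\Big)\le2t,$$
so $q_K$ is good.

Let $q_i$ be the first good measure, and let $j=j(q_i)$. By the first claim of Lemma 3.2,
$$\lambda^jt\le\Psi(q_i)\le2te^ke^{K/(128\lambda)}\le te^{2k}.$$
Consequently,
$$j\le2k/\log\lambda,\qquad q_i(B_j)\ge2^{-64\lambda t}.$$

*Selection of a point.* Draw $\ell=\lceil2t\,2^{64\lambda t}\rceil$ points independently from each of $q_0,\ldots,q_K$. Except with probability $e^{-2t}$, the resulting list meets $B_j$.

For each pair $u,u'$ of distinct listed points, test between the two cells (3.1) of that pair, and declare the selected point the winner. Run all these tests on one fresh sample, each with error $e^{-2t}/((K+1)\ell)^2$. By Fact 2.1, this takes at most $C(\lambda+\log(K+1))n\le C\lambda kn$ observations.

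Except with probability $e^{-2t}$, no test errs. Then, whenever $u$ beats $u'$,
$$\rho(u,\phi(P))\le\rho(u',\phi(P))+r .$$
Let $\widehat T$ be a point with the most wins. Fact 2.4 gives $\rho(\widehat T,\phi(P))\le(j+3)r$. The total failure probability is at most $3e^{-2t}\le e^{-t}$. ∎

### 3.4. Tests for heavy-tailed observations

**Lemma 3.3.** From $Y_1,\ldots,Y_{4n}$ and $\Sigma$ one can construct a finite signed measure on $\mathbb V$, of total mass one, with the following property. Write $\widehat f$ for the integral of $f$ against it. If $\mathbb EY=\mu$ and $\mathbb E\langle Y,A\rangle^2\le2\langle\Sigma A,A\rangle$ for all $A$, then
$$\mathbb E|\widehat f|^2\le2\,\mathbb E|f(\mu+G/\sqrt n)|^2$$
for every bounded measurable $f$ with values in a separable Hilbert space.

*Proof.* By summing over coordinates, it suffices to treat real $f$. Let $g(z)=\mathbb Ef(z+G/\sqrt n)$, and write $\partial_Y$ for the derivative in direction $Y$. Define
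$$f_l=\Big[\prod_{i=1}^l\Big(1+\frac{\partial_{Y_i}}{2n}\Big)g\Big](0),\qquad l\ge0 .$$
This is the integral of $f$ against a polynomial times the density of $G/\sqrt n$. In particular, for fixed data, $f\mapsto f_l$ is continuous on $L_2(\gamma)$, where $\gamma=N(\mu,\Sigma/n)$. It maps the constant $1$ to $1$.

Let $\nu$ be an independent Poisson variable with mean $2n$. Consider the functions
$$e_A(x)=\exp\big(\langle A,x\rangle-\langle\Sigma A,A\rangle/(2n)\big).$$
For these, $g(z)=e^{\langle A,z\rangle}$ and $(e_A)_l=\prod_{i\le l}(1+\langle A,Y_i\rangle/(2n))$. With $S(A,B)=\mathbb E\langle Y,A\rangle\langle Y,B\rangle$, we obtain
$$\mathbb E\,(e_A)_\nu(e_B)_\nu=e^{\langle A+B,\mu\rangle+S(A,B)/(2n)},\qquad\int e_Ae_B\,d\gamma=e^{\langle A+B,\mu\rangle+\langle\Sigma A,B\rangle/n}.$$

The second kernel minus the first equals the first multiplied by $e^{Q(A,B)}-1$, where
$$Q(A,B)=\langle\Sigma A,B\rangle/n-S(A,B)/(2n).$$
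The form $Q$ is positive semidefinite. By the Schur product theorem, so is the difference of the kernels. Hence $\mathbb Ef_\nu^2\le\int f^2d\gamma$ on the span of the $e_A$. This span is dense in $L_2(\gamma)$, so continuity and Fatou's lemma extend the inequality to all $f\in L_2(\gamma)$.

Set $\widehat f=\sum_{l\le4n}\Pr(\nu=l\mid\nu\le4n)f_l$. Since $\Pr(\nu\le4n)\ge1/2$, Jensen's inequality completes the proof. ∎

### 3.5. Proof of Theorem 3.1

*Step 1: a center.* If Assumption 2(b) holds, set $\Delta^2=(D+t)/n\le1$. Fact 2.3, applied to $Cn$ observations, gives $\mu_0$ such that
$$\|\mathbb EY-\mu_0\|_\Sigma\le\Delta\tag{3.3}$$
with probability at least $1-e^{-5t}$. By rounding, we may take $\mu_0$ in a fixed countable set. We condition on $\mu_0$ and use fresh observations from now on.

Otherwise Assumption 2(a) holds, and (3.3) is true with $\Delta=1$. In both cases $n\Delta^2\le t+\min(n,D)$.

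Let $\mathcal P$ consist of the laws in $\mathcal P(\Theta,\Sigma)$ that satisfy (3.3). After a translation, assume $\mu_0=0$. Every law in $\mathcal P$ then satisfies the hypothesis of Lemma 3.3.

*Step 2: tests.* Let $A,A'$ be $3r$-separated. Put $f(x)=\Pr(\rho(T(x),A')\le r)$, where the probability refers to the randomization of $T$. By Assumption 1 and Lemma 3.3,
$$\mathbb E\widehat f^{\,2}\le2e^{-t}\ \text{ if }\phi(\mu)\in A,\qquad\mathbb E(1-\widehat f)^2\le2e^{-t}\ \text{ if }\phi(\mu)\in A'.$$
Select $A'$ with probability $\widehat f^{\,2}/(\widehat f^{\,2}+(1-\widehat f)^2)$. The denominator is at least $1/2$, so this test has error $4e^{-t}$.

For $t\ge3$ we have $(16e^{-t})^{L/2}\le e^{-Lt/30}$. A majority vote therefore gives error $e^{-5t}$ with $Cn$ observations.

*Step 3: the initial measure.* Let $\pi$ be a measurable map from $\mathbb A$ to a countable subset that moves no point by more than $r$. Let $q_0$ be the law of $\pi(T(G/\sqrt n))$.

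The likelihood ratio of $N(\mu,\Sigma/n)$ with respect to $N(0,\Sigma/n)$ has second moment $e^{n\|\mu\|_\Sigma^2}$. The Cauchy–Schwarz inequality thus gives
$$q_0\big(B(\phi(\mu),2r)\big)\ge(1-e^{-t})^2e^{-n\Delta^2}\ge e^{-1-n\Delta^2}.$$

Apply Theorem 3.2 with $3r$, $5t$ and $H=1+n\Delta^2$. Including Step 1, we obtain an estimator that uses $N\le C\lambda kn$ observations. Its error exceeds $R=C(1+k/\log\lambda)r$ with probability at most $2e^{-5t}$.

*Step 4: corruption.* Put $b=\lfloor t\rfloor$ and take $3b$ blocks of $\lceil N/b\rceil$ observations. The total is at most $3N+3t\le C\lambda kn$. For every set $J$ of $b$ blocks, compute the preceding estimator $\widehat T_J$ from those blocks.

On the uncorrupted sample, all these estimates are within $R$ of the target with probability at least
$$1-2\cdot8^be^{-5t}\ge1-e^{-t}.$$
We work on this event.

Call a set $I$ of $2b$ blocks *consistent* if the observed estimates $\widehat T_J$, $J\subseteq I$, are pairwise within $2R$. Some set $I_0$ of $2b$ blocks is untouched, and it is consistent. Return $\widehat T_J$ for any $J$ contained in any consistent $I$. Since $|I\cap I_0|\ge b$, the output is within $3R$ of the target. ∎

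### 3.6. The role of the metric

Let $\mu$ have $D$ entries in $\{-1,1\}$. Let $Y$ retain one uniformly chosen entry of $\mu$, multiplied by $D$, and be zero elsewhere. This law has mean $\mu$, covariance at most $\Sigma=D\cdot\mathrm{Id}$, and satisfies Assumption 2(a). Fix $n\le D$, and consider the task of finding a sign matrix $S$ with $\langle S,\mu\rangle\ge\sqrt{nD}/2$.

Each entry of $\mu+G/\sqrt n$ has the correct sign with probability at least $\frac12+\frac13\sqrt{n/D}$. By Hoeffding's inequality, its sign matrix solves the task with probability at least $1-e^{-n/72}$.

Now take $N\le\sqrt{nD}/4$ copies of $Y$, with $\mu$ uniformly random. The observed entries contribute at most $N$ to $\langle S,\mu\rangle$, and the others contribute a sum of independent signs. Every procedure therefore succeeds with probability at most $e^{-n/32}$.

For this task the sample size must grow by order $\sqrt{D/n}$, which is unbounded for fixed $n$. In particular, Theorem 3.1 cannot be proved by simulating a Gaussian observation.

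## 4. Examples

### 4.1. Matrix completion

Let $A_0\in\mathbb R^{d_1\times d_2}$. We observe copies of $(X,y)$, where $X$ is a uniformly chosen matrix unit and $y=\langle X,A_0\rangle+\xi$. Assume that $\mathbb E(\xi\mid X)=0$ and $\mathbb E(y^2\mid X)\le v^2$, with $v$ known.

The matrix $Y=d_1d_2\,yX$ has mean $A_0$, and
$$\mathbb E\langle Y,A\rangle^2\le v^2d_1d_2\|A\|_{\rm F}^2 .$$
Thus Assumption 2(a) holds with $\Sigma=v^2d_1d_2\,\mathrm{Id}$. The corresponding Gaussian observation is
$$Z=A_0+\tau W,\qquad\tau^2=v^2d_1d_2/n,$$
where $W$ has independent standard normal entries.

**Corollary 4.1.** Let $3\le t\le n$. Suppose that a parameter of $A_0$ can be estimated from $Z$ within $r$ in a separable metric, with probability $1-e^{-t}$, uniformly over a given class of matrices. Then it can be estimated over that class within $Cr\log n$, with the same probability, from $Cn\log n$ noisy entries.

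This includes problems in which most columns are never observed. Let $3\le d_1\le\min(n,d_2)$ and $\phi(A_0)=A_0A_0^T/(d_1d_2)$. Consider the estimator $(ZZ^T-\tau^2d_2I)/(d_1d_2)$.

With probability at least $1-e^{-d_1}$, standard Gaussian bounds [20] give
$$\|A_0W^T\|\le C\|A_0\|\sqrt{d_1},\qquad\|WW^T-d_2I\|\le C\sqrt{d_1d_2}.$$
Since $\|A_0\|\le v\sqrt{d_1d_2}$, Corollary 4.1 applies in operator norm with $t=d_1$ and
$$r=Cv^2\Big(\sqrt{\frac{d_1}n}+\frac{\sqrt{d_1d_2}}n\Big).$$

### 4.2. Structured covariance matrices

Let $Z\in\mathbb R^d$ be centered, with $\operatorname{Var}(Z^TAZ)\le v^2\|A\|_{\rm F}^2$ for all symmetric $A$ and a known $v$. For example, suppose that $Z=BU$, where $U$ has independent standardized coordinates with fourth moments at most $\kappa$. Then the condition holds with $v^2=(\kappa+1)\|B\|^4$.

Take $Y=ZZ^T$ and $n\ge d^2+t$. Theorem 3.1 transfers every result about a symmetric matrix observed in Gaussian noise with covariance $(v^2/n)\,\mathrm{Id}$. The error and the sample size each grow by a factor $O(\log(2d))$. The structural class is arbitrary, and the target may be the covariance, its inverse or a principal subspace.

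## 5. Bounds without logarithmic factors

**Theorem 5.1.** Let Assumptions 1 and 2 hold, and let $\mathbb A$ be a separable real Hilbert space. Then the conclusion of Theorem 3.1 holds with $Cn$ observations and error $Cr$.

*Proof.* Perform Step 1 of Section 3.5. By sufficiency, one Gaussian observation at level $Ln$ simulates $L$ independent observations at level $n$. By Fact 2.2, after multiplying $n$ and $r$ by constants, we may assume that $T$ fails with probability at most $e^{-13t}$.

Put $p=\lceil t\rceil$ and $R=e^7r$. Let $\Phi$ be a feature map of the Gaussian kernel, so that $\langle\Phi(a),\Phi(b)\rangle=2^{-|a-b|^2/R^2}$. Then
$$|\Phi(a)-\Phi(b)|^2\le2\min(1,|a-b|^2/R^2),$$
and $|\Phi(a)-\Phi(b)|\ge1$ whenever $|a-b|\ge R$.

Draw the internal randomness of $T$ once. Let $M_j(a)$ be the integral of
$$x\mapsto\big(\Phi(T(x))-\Phi(a)\big)^{\otimes j}$$
against the signed measure of Lemma 3.3. *Accept* $a$ if $|M_j(a)|<8^{-p}$ for all $p\le j<2p$.

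*The target is accepted.* For these $j$, Lemma 3.3 gives
$$\mathbb E|M_j(\phi(\mu))|^2\le2^{j+1}(e^{-14p}+e^{-13t}).$$
By Markov's inequality, the target is rejected with probability at most $4\cdot256^pe^{-13t}\le e^{-5t}$.

*Accepted points are close.* Consider the polynomial
$$F(y)=\sum_{i=p}^{2p-1}\binom{2p-1}iy^i(1-y)^{2p-1-i}=\sum_{j=p}^{2p-1}c_jy^j .$$
It satisfies $F(y)+F(1-y)=1$ and $\sum_j|c_j|\le8^{p-1}$.

Suppose that $a$ and $b$ are accepted and $|a-b|\ge R$. Set $w=\Phi(b)-\Phi(a)$ and
$$y(x)=\langle\Phi(T(x))-\Phi(a),w\rangle/|w|^2 .$$
Since $|w|\ge1$, the integrals of $y^j$ and $(1-y)^j$ are bounded in absolute value by $|M_j(a)|$ and $|M_j(b)|$, respectively. Integrating $F(y)+F(1-y)=1$ gives $1\le2\cdot8^{p-1}\cdot8^{-p}$, a contradiction.

The accepted set is open. Return its first point in a fixed countable dense sequence, or $0$ if there is none. Whenever the target is accepted, the error is below $R$. Step 4 of Section 3.5 then handles corruption. ∎

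**Remark 4.** The logarithms also disappear for a real $d\times d$ parameter in operator norm when $t\ge d$. First increase the Gaussian confidence to $1-e^{-6t}$. Then apply Theorem 5.1 to the at most $81^d$ functionals $u^T\phi(\mu)v$, with $u,v$ in a $1/4$-net of the sphere. With probability at least $1-e^{-t}$, all these estimates are accurate to $Cr$. Any matrix that fits them to this accuracy has operator-norm error at most $4Cr$.
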